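\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ramp}{\operatorname{ramp}}
\newcommand{\tf}[1]{\|#1\|_F}

\title{Learning State Equations with Hidden State:\\ One Unobserved Neuron Is Hard, One Moving Sensor Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
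\maketitle

\begin{abstract}
The stable state equation $h_{t+1}=\phi(Ah_t+Bu_t)$ can be learned efficiently when its $n$ neurons are observed and, if $\phi$ is linear, also when they are hidden. We study the remaining case, a hidden state with a nonlinear activation. Our main result is that hiding a \emph{single} ReLU neuron rules out polynomial-time learning, assuming that local pseudorandom generators exist. This holds with $\|A\|\le 1-n^{-\alpha}$ for any $\alpha>0$, with $B=I$, Gaussian inputs and exact readings of the other $n-1$ neurons. For any leaky ReLU, five hidden neurons suffice. The obstacle disappears if the sensors move. Reading one randomly chosen neuron per step, even through one noisy bit, lets a stochastic gradient method learn to predict every stable network with a monotone $1$-Lipschitz activation under arbitrary bounded inputs. For such a sensor we also locate the computational threshold in $\|A\|$. With exact readings, learning takes polynomial time up to $\|A\|=1+1/(5n)$, and it is intractable at $1+n^{-1+\alpha}$ if one-way functions exist.
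\end{abstract}

\section{Introduction}
Recurrent neural networks (RNNs) summarize a sequence in an internal state, which evolves according to
\begin{align}
h_{t+1}=\phi(Ah_t+Bu_t).\label{state}
\end{align}
Here $h_t\in\R^n$ is the state, $u_t\in\R^p$ is the input, and the activation $\phi$ acts on each coordinate. Oymak \cite{oymak} proved that stochastic gradient descent (SGD) recovers $A$ and $B$ from one trajectory, for activations such as leaky ReLU, Gaussian inputs and $\|A\|<1$. The cost is polynomial in the dimensions, the condition number of $B$ and the memory length $1/(1-\|A\|)$.

That theorem requires every coordinate of every state to be recorded, which turns \eqref{state} into $n$ separate regression problems. In practice the state is seen only through an output. For linear systems this does not prevent efficient learning \cite{hardt,ozay}, and \cite{oymak} asks what happens with a nonlinear activation. It also asks about ReLU, non-Gaussian inputs and discrete labels. We show that the theorem of \cite{oymak} has no analogue for general fixed outputs, and that it has a strong analogue for randomly varying ones.

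\smallskip
\noindent{\bf Contributions:} Our results are as follows.
\begin{itemize}
\item \emph{One hidden neuron is hard} (Theorem \ref{main thm}). Take a stable ReLU network with $B=I$ and standard Gaussian inputs. Reveal all rows of $A$ but one, and record all neurons but one without noise. Under a standard cryptographic assumption, no polynomial-time algorithm learns to predict the recorded neurons. With five hidden neurons the same is true for every leaky ReLU, so the hard networks satisfy all the hypotheses that \cite{oymak} places on the system.
\item \emph{One moving sensor is enough} (Theorems \ref{pred thm} and \ref{weight thm}). If a single random neuron is read at each step, an SGD rule predicts the whole state after a number of readings proportional to the number of weights. It allows ReLU and tanh, adversarial bounded inputs and one-bit readings. If the inputs are exciting and the readings exact, the weights converge linearly.
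\item \emph{The threshold is $\|A\|=1+n^{-1+o(1)}$} (Theorem \ref{threshold}). With one exact random reading per step, the same rule succeeds for $\|A\|\le1+1/(5n)$. At $\|A\|\le 1+n^{-1+\alpha}$ every efficient algorithm fails, if one-way functions exist.
\end{itemize}
Both lower bounds apply to arbitrary predictors, and both are purely computational, since polynomially many observations suffice with unlimited time.

\subsection{Related Work}
\noindent{\bf Nonlinear system identification:} The guarantees of \cite{oymak} have been extended to other estimators, process noise, weaker stability conditions and ReLU \cite{bahmani,foster,sattar,jain,online}. These works observe the state, and \cite{online} lists partial observation as open. Jain et al.\ \cite{jain} show that recovering the \emph{weights} of a ReLU system can take exponentially many samples. That obstacle is statistical and does not concern prediction. For hidden states, there are tensor methods for polynomial activations \cite{sedghi} and analyses of gradient descent in the kernel regime \cite{cayci}.

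\noindent{\bf Hardness for neural networks:} Feedforward networks with two hidden layers are hard to learn under Gaussian inputs \cite{dv,cgkm}, even when their weight matrices are polynomially conditioned \cite{dsv}. These are the closest results to Theorem \ref{main thm}. We borrow from them the device of extracting bits from Gaussians and masking the output when a bit is ambiguous. In their setting the whole interior of the network is unobserved, whereas our learner sees all of it but one unit. Joshi et al.\ \cite{joshi} separate learning with and without intermediate outputs for an autoregressive threshold unit; see also \cite{magen}. Their unit reads a long window of its unobserved outputs, while our unobserved state is one scalar. Our lower bound for unstable systems adapts the idea of circuits that withstand probing, due to Ishai, Sahai and Wagner \cite{isw}.

\noindent{\bf Training on simulated states:} Our algorithm combines known ingredients. They are the GLMtron step \cite{glmtron,foster}, Elman's practice of treating the simulated state as an input \cite{elman}, and partial teacher forcing \cite{hess}. Its analysis is a nonlinear, finite-sample form of Landau's passivity argument for output-error identification \cite{landau}. Soudry et al.\ \cite{soudry} proposed random subsampling of neurons for inferring neural connectivity.

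\section{Problem Setup}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\tf{\cdot}$ for the Frobenius norm, and $x_+=\max(x,0)$. The activation $\phi$ is known, nondecreasing and $1$-Lipschitz. Leaky ReLU with slope $\beta\in[0,1)$ is $\phi(x)=\max(x,\beta x)$, and $\beta=0$ gives ReLU. As is customary for Gaussian inputs, algorithms may do real arithmetic and sample Gaussian variables conditioned on an interval.

\smallskip
\noindent{\bf Setup:} One trajectory is generated by \eqref{state} with unknown weights $\Theta=[A~B]$. The learner sees the inputs and, for $t\geq 1$, a sensor matrix $C_t\in\R^{m\times n}$ and the reading
\begin{align}
y_t=C_th_t+\xi_t,\label{output}
\end{align}
where $\xi_t$ is measurement noise. A \emph{predictor} is a randomized algorithm that forecasts $y_t$ or $h_t$ from the inputs, sensors and readings of earlier times. It need not have the form of an RNN.

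\smallskip
\noindent{\bf Approach:} For the upper bounds we use Algorithm \ref{algo}. It runs its own copy of the network and corrects the weights by the residual on the sensors. When $C_t$ selects coordinates, the update is a gradient step on the convex losses $\Phi(\theta_i^Tx)-y_i\theta_i^Tx$ of the selected rows $\theta_i$, where $\Phi'=\phi$. Nothing is propagated back through time. Below, $\Pi_H$ is the projection onto the ball of radius $H$, and $\Pi_\Kc$ is the Frobenius projection onto $\Kc=\{[A'~B']:\|A'\|\le2\}$.

\begin{algorithm}[t]\caption{SGD on a simulated state}\label{algo}
\begin{algorithmic}[1]
\State {\bf Inputs:} Learning rate $\eta$, feedback gain $\kappa\in[0,1]$, radius $H$.
\State $\Theta_0\gets0$, \ $\tilde h_0\gets0$
\For{$t=0,1,2,\dots$}
\State $x_t\gets(\tilde h_t,u_t)$, and predict $\hat h_{t+1}\gets\phi(\Theta_tx_t)$
\State $r_{t+1}\gets C_{t+1}^T(y_{t+1}-C_{t+1}\hat h_{t+1})$
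\State $\Theta_{t+1}\gets\Pi_\Kc(\Theta_t+\eta\, r_{t+1}x_t^T)$, \ $\tilde h_{t+1}\gets\Pi_H(\hat h_{t+1}+\kappa r_{t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{Preliminaries}
The first lower bound rests on the assumption used for feedforward networks in \cite{dv,dsv}.

\begin{assumption}[Local pseudorandom generators]\label{prg}
For every $s>1$ there are an integer $\ell$ and a predicate $P:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw $x\in\{0,1\}^d$ uniformly, and draw $d^s$ independent uniform $\ell$-tuples $S_i$ of distinct indices. No polynomial-time algorithm that is given the tuples distinguishes $(P(x_{S_i}))_i$ from uniform bits with advantage above $1/3$.
\end{assumption}

We use it only through the following result. An efficient PAC learner takes random labeled examples and, in time $\poly(d,1/\varepsilon,1/\delta)$, returns an efficiently computable hypothesis of any form that has error at most $\varepsilon$ with probability $1-\delta$.

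\begin{theorem}[{Daniely and Vardi \cite[Theorem 3.1]{dv}}]\label{dv thm}
Under Assumption \ref{prg}, there are distributions on $\{0,1\}^d$ with i.i.d.\ Bernoulli coordinates under which DNF formulas with at most $d$ terms have no efficient PAC learner.
\end{theorem}

\subsection{Learning from Fixed Sensors}
\begin{theorem}[Main result]\label{main thm}
Fix $\alpha>0$ and let $\phi$ be leaky ReLU with slope $\beta\in[0,1)$. Set $k=1$ if $\beta=0$ and $k=5$ otherwise. Consider \eqref{state} with
\[
B=I_n,\qquad h_0=0,\qquad u_t\overset{\text{i.i.d.}}{\sim}\Nn(0,I_n),\qquad y_t=\text{the first $n-k$ coordinates of }h_t .
\]
Under Assumption \ref{prg}, there is no polynomial $N=N(n)\ge n$ and polynomial-time predictor such that
\begin{align}
\frac1N\sum_{t=1}^N\E\|\hat y_t-y_t\|^2\le1\label{goal}
\end{align}
for all $n$ and all $A$ with $\|A\|\le1-n^{-\alpha}$. This remains true if the predictor is given all but one row of $A$.
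\end{theorem}

\noindent{\bf Source of the difficulty:} The goal \eqref{goal} becomes attainable after any one of three changes. If no neuron is hidden, it is met using \cite{oymak} for $\beta>0$, or using Theorem \ref{pred thm} with truncated inputs for any $\beta$. If the activation is linear, then $y_t$ is, up to negligible error, a linear function of the last $\poly(n)$ inputs, and online least squares succeeds. Finally, suppose that time is unlimited. For bounded inputs the map $A\mapsto h_t$ is $\poly(n)$-Lipschitz, so a net of $\exp(\poly(n))$ matrices contains an accurate one. Exponential weighting over the net has $\poly(n)$ regret in square loss \cite{cbl}.

\smallskip
\noindent{\bf Dependence on memory:} The memory $1/(1-\|A\|)$ in Theorem \ref{main thm} is an arbitrarily small power of $n$. It can be made polylogarithmic if learning with rounding \cite{bpr} is subexponentially hard.

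\begin{corollary}[Short memory]\label{lwr}
Suppose there are $\delta\in(0,1)$ and a power of two $Q=\poly(\ell)$ for which the following holds. No algorithm with running time $\exp(\ell^\delta)$ predicts the top bit of $\langle a,s\rangle\bmod Q$ with error at most $1/4$, for every $s\in\mathbb Z_Q^\ell$, from labeled uniform examples $a\in\mathbb Z_Q^\ell$. Then, for some constant $C$, the conclusion of Theorem \ref{main thm} holds for the class $\|A\|\le1-(\log n)^{-C}$.
\end{corollary}

\subsection{Learning from Random Sensors}
Let $\Fc_t$ be the history up to and including $y_t$ and $u_t$. The input $u_t$ may depend on the past in any way.

\begin{assumption}[Random sensors]\label{sensors}
Put $q=m/n$. For all $t$ we have $\|h_t\|\le H$ and $\|u_t\|\le U$, the matrix $C_{t+1}$ has orthonormal rows, and
\[
\E[C_{t+1}^TC_{t+1}\mid\Fc_t]=qI_n,\qquad \E[\xi_{t+1}\mid\Fc_t,C_{t+1}]=0,\qquad\E[\|\xi_{t+1}\|^2\mid\Fc_t]\le m\sigma^2 .
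\]
\end{assumption}

Examples are $m$ uniformly chosen neurons and a random projection. If the states lie in $[-1,1]^n$, another example, with $m=\sigma=1$, is one label $y_t=\pm1$ whose mean is the value of a uniformly chosen neuron.

\begin{theorem}[Prediction]\label{pred thm}
Suppose Assumption \ref{sensors} holds and $\|A\|\le\rho\le2$. Set $D=H^2+U^2$ and $\gamma=1-\rho^2(1-\kappa q)$. If $\gamma>0$ and $0<\eta\le\gamma/(2D)$, then Algorithm \ref{algo} satisfies
\begin{align}
\frac1N\sum_{t=1}^N\E\|\hat h_t-h_t\|^2\le\frac2\gamma\left[\frac{\tf{\Theta}^2}{\eta qN}+\frac{\rho^2H^2}{N}+n\sigma^2(\eta D+\rho^2\kappa^2q)\right].\label{pred bound}
\end{align}
\end{theorem}

\noindent{\bf Sample complexity:} Use the normalization $H^2=n$, $U^2=p$, $\tf{\Theta}^2\le3n$, and let $\Ec_N$ be the left side of \eqref{pred bound} divided by $n$. For $\rho<1$, taking $\kappa=0$ and optimizing $\eta$ gives
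\[
\Ec_N\lesssim\frac{n(n+p)}{(1-\rho^2)^2\,mN}+\frac{\sigma}{1-\rho^2}\sqrt{\frac{n(n+p)}{mN}} .
\]
Thus the required number $mN$ of scalar readings is proportional to the number of weights, even when $m=1$.

To recover the weights, we need only that the fully observed problem be well conditioned.

\begin{assumption}[Excitation]\label{excite}
There are an integer $L\ge1$ and $\mu>0$ such that, for all $t$ and all $\Fc_t$-measurable $\Theta'=[A'~B']\in\Kc$,
\[
\E\big[\|\phi(A'h_{t+L}+B'u_{t+L})-h_{t+L+1}\|^2\mid\Fc_t\big]\ge\mu\tf{\Theta'-\Theta}^2 .
\]
\end{assumption}

\begin{theorem}[Weight recovery]\label{weight thm}
In the setting of Theorem \ref{pred thm}, suppose that Assumption \ref{excite} holds and $\kappa\sigma=0$. Then for every multiple $N$ of $L+2$,
\[
\E\tf{\Theta_N-\Theta}^2\le\Big(1+\frac{\gamma\mu\eta q}{26L}\Big)^{-N/(L+2)}\big(\tf{\Theta}^2+2\big)+\frac{104L^2\eta Dn\sigma^2}{\gamma\mu}.
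\]
\end{theorem}

Lemma \ref{gauss lem} verifies the assumptions for the systems of \cite{oymak}, with the Gaussian inputs truncated at norm $O(\sqrt p)$. Treating the slope, the stability margin and the singular values of $B$ as constants, exact readings give expected squared error $\varepsilon$ after $mN=O(n(n+p)\log(n/\varepsilon))$ scalars. Linear convergence therefore survives when $n-1$ of the $n$ coordinates are discarded at random at every step.

\section{Main Ideas and Proof Strategy}
Theorem \ref{main thm} and Corollary \ref{lwr} follow from one unconditional reduction, which starts from the following class.

\begin{definition}
$\Cc_d$ consists of the functions $f(b)=\mathbf 1\{\max_{j\le d}L_j(b)>0\}$ on $\{0,1\}^d$. Here each $L_j$ is a polynomial of degree at most two, the absolute values of its coefficients sum to at most $d$, and $|L_j(b)|\ge1$ for all $b$.
\end{definition}

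\begin{theorem}[General reduction]\label{reduction}
Fix $\beta\in[0,1)$ and consider the observation model of Theorem \ref{main thm}. There is a constant $c$ such that the following holds for all large $d$ and all $d^c\le n\le N\le e^d$. Suppose a predictor achieves \eqref{goal} whenever $\|A\|\le1-d^{-c}$, given all rows of $A$ but the last. Let $\pi\in[2^{-d},1-2^{-d}]$ and $f\in\Cc_d$. Then, from $N$ examples $(b,f(b))$ with i.i.d.\ Bernoulli$(\pi)$ coordinates, the label of a fresh example can be predicted with error probability at most $1/d$. This takes one run of the predictor and $\poly(N)$ additional time.
\end{theorem}

The proof has to overcome three obstacles.
\begin{itemize}
\item \emph{There is only one place to keep the secret.} An observed neuron would expose its own weights to regression. We therefore evaluate the $d$ tests $L_j$ one after another in the same hidden neuron. Lindley's recursion \cite{lindley}, $\zeta_{j+1}=(\zeta_j)_++L_{j+1}-L_{j+2}$, has the solution $\zeta_j=\max_{i\le j}L_i-L_{j+1}$. So a ReLU with a self-loop computes a running maximum.
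\item \emph{Every neuron receives a unit Gaussian input, and $A$ cannot amplify.} A chain of $M$ neurons with gain $1-1/M$ accumulates these inputs into a signal of size $\sqrt M$. Successive outputs of the chain use disjoint inputs, so they are independent. The rest of the network computes with these large signals.
\item \emph{The learner knows the input of the hidden neuron.} It could correlate this input with the readings to find which test attained the maximum. We arrange that the readings depend on the hidden neuron only through the label, exactly and not just approximately.
\end{itemize}

For the upper bounds, the difficulty is that the simulated state is itself wrong. Monotonicity of $\phi$ lets us charge this error to the preceding step, in a potential that includes both weights and state.

\begin{lemma}[Energy inequality]\label{energy}
In the setting of Theorem \ref{pred thm}, put
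\[
V_t=\frac{\E\tf{\Theta-\Theta_t}^2}{\eta q}+\rho^2\E\|h_t-\tilde h_t\|^2,\qquad \nu=n\sigma^2(\eta D+\rho^2\kappa^2q).
\]
Then $V_{t+1}\le V_t-\frac\gamma2\E\|h_{t+1}-\hat h_{t+1}\|^2+\nu$ for all $t\geq0$.
\end{lemma}

\section{Learning Unstable Systems}
With $\kappa>0$, Theorem \ref{pred thm} covers systems that do not contract. Keep the normalization used for $\Ec_N$. If $\rho=1$ and $\sigma\le1$, the choices $\kappa=\varepsilon$ and $\eta=\varepsilon^2q/(2D)$ give $\Ec_N=O(\varepsilon)$ once $N\ge(n+p)/(q^3\varepsilon^4)$. With exact readings one can go slightly past $\|A\|=1$. The next theorem shows that no efficient method goes much further.

\begin{theorem}[Computational threshold]\label{threshold}
Consider ReLU networks with $p=1$, $|u_t|\le1$, $\tf{B}^2\le n$, $h_0=0$ and states in $[0,1]^n$. At each step, one neuron is chosen uniformly and independently and is read without noise.
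\begin{itemize}
\item[(a)] If $\|A\|\le1+1/(5n)$, Algorithm \ref{algo} achieves $\Ec_N=O(n^4/N)$.
\item[(b)] Suppose there are one-way functions secure against polynomial-size circuits, and fix $\alpha>0$. For infinitely many $n$ there are a known matrix $A$ with $\|A\|\le1+n^{-1+\alpha}$, a known input sequence and a random $B$ with the following property. For every polynomial-time predictor, every polynomial $N$ and all large such $n$,
\[
\E\|\hat h_t-h_t\|^2\ge n/10\qquad\text{for all }1\le t\le N(n).
\]
\end{itemize}
\end{theorem}

In part (b), the constant prediction $1/2$ has error at most $n/4$, so the readings help by at most a constant factor. The vector $B$ takes $\exp(\poly(n))$ values, so exponential weighting would succeed with unlimited time. The proof uses the slight expansion to restore signals between logic gates. The network can then run a pseudorandom generator that refreshes its keys faster than the sensor exposes them.

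\section{Conclusions}
For nonlinear state equations, where the sensors look matters more than how many there are. Exact records of $n-1$ fixed neurons do not permit efficient learning, even for a stable network with $B=I$ and Gaussian inputs. One noisy bit per step from a moving sensor does permit it, up to the edge of stability. Several questions lie outside our results.
\begin{itemize}
\item {\bf Constant memory:} Our lower bounds for fixed sensors need $\|A\|$ to approach one, although slowly. They do not cover a constant stability margin, or readouts in which every neuron has substantial weight.
\item {\bf Other activations:} The reduction uses the two linear pieces of leaky ReLU. We do not know the least number of hidden neurons that gives hardness when $\beta>0$.
\item {\bf Unknown sensors and process noise:} Our upper bounds assume that $C_t$ is known and that all inputs to the state equation are observed.
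\end{itemize}

\appendix
\section{The Reduction for Fixed Sensors}
We first build an ideal circuit, which has biases and large weights and no Gaussian input at its neurons. We then realize it in the form \eqref{state}. Throughout, $d$ is large in terms of $\beta$, and $\poly(d)$ denotes a bound that is uniform in $f$ and $\pi$. Set
\[
T=d^2,\qquad a=1-1/T,\qquad W=\lceil10T\log d\rceil,\qquad\delta=d^{-3},\qquad\chi=1+\sqrt{2\log(4W)} .
\]
Then $a^{-T}\le4$, $a^W\le d^{-10}$ and $a^{-2W}\le\poly(d)$. Define $\tau$ by $\Pro(\Nn(0,1)>\tau)=\pi$, so that $|\tau|\le d$. Let $\ramp(x)=x_+-(x-1)_+$.

\subsection{The ideal circuit}
The circuit has stages $0$ to $7$. Stage $0$ consists of \emph{sources}, whose values at time $t\ge1$ are $g_t\in\R^d$ and a clock $c_t\in\R$. They define the bits $b_{t,i}=\mathbf 1\{g_{t,i}>\tau\}$. Every other neuron is zero at time $1$, and afterwards applies $\phi$ to an affine function of the previous values. A ReLU gate is represented by two neurons, using
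\begin{align}
(1-\beta^2)\,x_+=\phi(x)+\beta\phi(-x).\label{pair}
\end{align}

\noindent{\bf Stages 1 and 2:} Put $\tilde b_{t,0}=1$ and $\tilde b_{t,i}=\ramp((g_{t,i}-\tau)/\delta)$. Two layers of ReLU gates compute the nonnegative signals
\begin{align*}
X_t^{ij}&=\big(\tilde b_{t,i}+\tilde b_{t,j}+\ramp(c_t-\chi)-2\big)_+\quad(0\le i\le j\le d), & o_t&=\ramp(c_t-\chi-1),\\
E_{t,i}&=\big(2-|g_{t,i}-\tau|/\delta\big)_+\quad(1\le i\le d), & P_t&=(c_t-\chi+1)_+ .
\end{align*}
We have $X_t^{ij},o_t\in[0,1]$. For indices $t\le0$, the zero initial condition produces $X_t=0$, $o_t=0$ and nonnegative $E_{t,i},P_t$.

\noindent{\bf Stage 3:} Each signal enters a delay line of $2W+1$ neurons joined by edges of weight $a$. Since $\phi$ fixes nonnegative numbers, position $\ell\ge0$ holds $a^\ell$ times the signal delayed by a further $\ell$ steps. The next stage reads that position with an extra factor $a^{-\ell}$.

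\noindent{\bf Stage 4:} Let $w_j$ be the coefficient vector of $L_j$ in the monomials $b_ib_{i'}$, where $b_0=1$, and set $w_{d+1}=0$, $L_{d+1}=0$. This stage contains a gate $\Gamma$ and the hidden neuron $z$, defined by
\begin{align*}
\Gamma_t&=\Big(o_t-\sum_{0<|s-t|\le W}P_s-\sum_{i=1}^dE_{t,i}\Big)_+\in[0,1],\\
z_{s+1}&=\phi(az_s+v_s),\qquad v_s=\sum_{j=1}^da^{jd-T}\langle w_j-w_{j+1},X_{s-jd}\rangle .
\end{align*}
The subscripts differ from actual time by fixed delays. The gate reads positions $0,\dots,2W$ of the lines, and $z$ reads positions $W-T+jd$. With this choice, $\Gamma_t$ and $Z_t:=z_{t+T+1}$ are both present at time $t+W+4$.

\noindent{\bf Stages 5 to 7:} These end in an observed \emph{display} neuron $Y$, which feeds nothing. If $\beta=0$, the only further neuron is
\[
Y_t=(\Gamma_t-\tfrac12-Z_t)_+ .
\]
If $\beta>0$, we delay $\Gamma_t$ by one step, add four hidden neurons $z^{(1)},\dots,z^{(4)}$, and set
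\begin{gather*}
z^{(1)}=\phi(Z_t-\tfrac13),\qquad z^{(2)}=\phi(Z_t-\tfrac23),\qquad x=z^{(1)}-z^{(2)}+\Gamma_t-1,\\
z^{(3)}=\phi(x),\qquad z^{(4)}=\phi(-x),\qquad Y_t=\phi(z^{(3)}+\beta z^{(4)}).
\end{gather*}
In both cases $Y_t$ appears at time $t+\Delta$, for a fixed $\Delta\le W+7$.

\begin{lemma}[Running maximum]\label{max lem}
If $\Gamma_t>0$, the pre-activation of $Z_t$ is within $1/10$ of $\max_jL_j(b_t)$.
\end{lemma}
\begin{proof}
Since $o_t\le1$, positivity of $\Gamma_t$ forces $o_t>0$ and forces each subtracted term to be below $1$. Hence $c_t>\chi+1$, $c_s<\chi$ for the other source times with $|s-t|\le W$, and $|g_{t,i}-\tau|>\delta$ for all $i$. Consequently $X_t$ is the vector of monomials of $b_t$, and $X_s=0$ for $0<|s-t|\le W$. For $t-W+T\le s\le t+T$, the drive $v_s$ therefore vanishes except at $s=t+jd$ with $1\le j\le d$, where it equals $a^{jd-T}(L_j-L_{j+1})$. All polynomials are evaluated at $b_t$.

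At all times $|v_s|\le8d^2$, so $|z_s|\le8d^4$. The undriven interval then gives $|z_{t+d}|\le8d^4a^{W-T}\le32d^{-6}$. Define $\zeta_j=a^{T-jd}(az_{t+jd}+v_{t+jd})$. The function $\phi$ is positively homogeneous, and its $d$-fold composition is $\psi(x)=\max(x,\beta^dx)$. Thus
\[
|\zeta_1-(L_1-L_2)|\le32d^{-6},\qquad\zeta_{j+1}=\psi(\zeta_j)+L_{j+1}-L_{j+2}.
\]
The numbers $\zeta_j^*=\max_{i\le j}L_i-L_{j+1}$ obey the same recursion with $x_+$ in place of $\psi(x)$, and $|\zeta_j^*|\le2d$. Since $\psi$ is $1$-Lipschitz and $|\psi(x)-x_+|\le\beta^d|x|$, we get $|\zeta_d-\zeta_d^*|\le32d^{-6}+2d^2\beta^d\le1/10$. Finally, $\zeta_d$ is the pre-activation of $Z_t$ and $\zeta_d^*=\max_jL_j$.
\end{proof}

In particular, when $\Gamma_t=1$ the display takes one of two distinct known values, according to the label:
\begin{align}
\beta=0:\quad Y_t=\tfrac12\big(1-f(b_t)\big),\qquad\qquad\beta>0:\quad Y_t=\tfrac{1-\beta^2}{3}\big(\beta+(1-\beta)f(b_t)\big).\label{display}
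\end{align}

\subsection{Realization as a stable state equation}
In the realization, each neuron of stages $1$ to $7$ has a known \emph{scale}. Its \emph{normalized} value and pre-activation are the actual ones divided by this scale.

\begin{lemma}[Realization]\label{realize}
There are $M,n_0\le\poly(d)$ with $W\leq M$ and $dM\le n_0$ such that the following holds. For each $f\in\Cc_d$ and $n\ge n_0$, there is a network \eqref{state} with $B=I_n$, $h_0=0$ and $\|A\|\le1-1/M$, in which only the row of $z$ depends on $f$ and all scales are at least $d^2W$. Under standard Gaussian inputs it defines source sequences with two properties.
\begin{itemize}
\item For $t>M$, the variables $g_{t,i},c_t$ are standard normal and are linear functions of disjoint sets of input entries.
\item On an event $\Gc$ of probability at least $1-4nNe^{-d^2/2}$, we have $c_t<0$ for $t\le M$, and up to time $N$ all normalized values and pre-activations are within $1/d$ of those in the ideal circuit.
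\end{itemize}
\end{lemma}
\begin{proof}
{\bf i) Biases.} Add a bank of $J$ neurons with no incoming edges. From time $1$ on, their values are independent with mean $\bar\phi=(1-\beta)/\sqrt{2\pi}$. A desired vector $\mathbf b$ of biases is implemented by the weights $\mathbf b\mathbf 1^T/(\bar\phi J)$ out of the bank, and it acts on the states from time $2$ on. This block has norm $\|\mathbf b\|/(\bar\phi\sqrt J)$. We choose $J$ last, so that the norm is at most $1/(4T)$. The error in each bias is then a centered $1$-Lipschitz function of Gaussians. Let $\Gc$ be the event that, up to time $N$, all input entries and all bias errors are at most $d$ in absolute value. Gaussian concentration gives its probability.

{\bf ii) Sources.} Each source is a chain of $M$ neurons joined by weights $\bar a=1-1/M$, and its first neuron has bias $K=10Md$. Note that $\bar a^M\ge1/4$. On $\Gc$, the pre-activation of the $j$th neuron at a time $t>j$ is at least $(K-d)/4-Md>0$, so $\phi$ acts as the identity there. For $t>M$ the last neuron therefore equals
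\[
\bar a^{M-1}K+\sum_{j=1}^M\bar a^{M-j}u_{t-M+j-1,\,j}
\]
up to an error of at most $d$, where $u_{s,j}$ is the input to the $j$th neuron of the chain. Let $S\ge\sqrt M/4$ be the standard deviation of the sum, and define the source at time $t$ as the sum divided by $S$. Different times and chains use disjoint input entries.

For $t\le M$, define the source as (last neuron $-\,\bar a^{M-1}K)/S$. The bias has not yet reached the last neuron, whose value is thus at most $Md$ on $\Gc$. So this source is negative.

{\bf iii) Scaling.} Call the edges inside delay lines and the loop of $z$ \emph{internal}. All other edges of the circuit go from a lower stage to a higher one. The absolute values of their weights sum to at most some $F\le\poly(d)$. Put $\omega=4TF$ and give stage $i$ the scale $S\omega^{-i}$. Multiply each weight by the scale of its target over the scale of its origin, and each bias by the scale of its neuron. Cancel the offsets $\bar a^{M-1}K$ through the biases of stage $1$. By homogeneity of $\phi$, the normalized neurons follow the ideal equations, with an added disturbance in each pre-activation. The disturbance depends only on the inputs and is at most $2d\omega^7/S$ on $\Gc$.

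{\bf iv) Stability.} The internal edges have weight $a$, and no two share a row or a column, so they form a matrix of norm $a$. The scaled edges between stages have norm at most $F/\omega=1/(4T)$. Together with the bank, these parts have norm at most $1-1/(2T)$. Each edge inside a source chain is the only nonzero entry of its row and column. Hence $\|A\|\le1-1/M$ if $M\ge2T$.

{\bf v) Errors.} Set $\epsilon_0=d/S$ and $\epsilon_i=T(F\epsilon_{i-1}+2d\omega^7/S)$. On $\Gc$, the normalized errors in stage $i$ are at most $\epsilon_i$. This follows by induction on the stage and then on time. The error at time $1$ is at most $d\omega^7/S$, and each later error is at most $a\epsilon_i+F\epsilon_{i-1}+2d\omega^7/S=\epsilon_i$. Now $S\epsilon_7$ and $\omega$ are bounded by polynomials in $d$ that do not involve $M$. So some $M$ with $W\le M\le\poly(d)$ gives $\epsilon_7\le1/d$ and $S\omega^{-7}\ge d^2W$.

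All biases, and hence $J$, are at most $\poly(d)$ and do not depend on $f$. Adding isolated neurons brings the size to $n$.
\end{proof}

We order the neurons so that the $k$ hidden ones come at the end, with $z$ last. Define the \emph{surrogate network} by letting the neurons that read $z$ receive the normalized value $f(b_t)$ in place of $Z_t$ for $t>M$, and $0$ for $t\le M$. Its outputs can be computed from the inputs and these labels, without the row of $z$.

\begin{lemma}[Exact simulation]\label{simulate}
On $\Gc$, the true and surrogate networks have identical outputs up to time $N$.
\end{lemma}
\begin{proof}
The display is the only observed neuron downstream of $z$. The two networks have the same disturbances, and the error bound of Lemma \ref{realize} applies to each relative to its own ideal circuit. Below, $\Gamma_t$ is the ideal gate. It vanishes for $t\le M$, because $o_t=0$ there.

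Let $\beta=0$. If $\Gamma_t=0$, the ideal pre-activation of the display is at most $-1/2$ in both networks, since $Z_t$ and its surrogate are nonnegative. If $\Gamma_t>0$ and $f(b_t)=1$, it is at most $-2/5$ by Lemma \ref{max lem}. In these two cases both actual displays are zero. If $\Gamma_t>0$ and $f(b_t)=0$, the ideal pre-activation of $Z_t$ is at most $-9/10$. The actual $Z_t$ is then exactly zero, and so equals its surrogate.

Let $\beta>0$, and let $\varepsilon_1,\dots,\varepsilon_4$ be the disturbances at $z^{(1)},\dots,z^{(4)}$. Suppose $\Gamma_t>0$. By Lemma \ref{max lem}, the pre-activations of $z^{(1)}$ and $z^{(2)}$ in both networks are all positive if $f(b_t)=1$, and all negative otherwise. The actual normalized difference $z^{(1)}-z^{(2)}$ is accordingly $\frac13+\varepsilon_1-\varepsilon_2$ or $\beta$ times this number, in both networks. Later neurons read only this difference.

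Suppose instead that $\Gamma_t=0$. In the ideal circuits $z^{(1)}-z^{(2)}\le1/3$, so $x\le-2/3$. In both actual networks,
\[
z^{(3)}+\beta z^{(4)}=\beta(x+\varepsilon_3)+\beta(-x+\varepsilon_4)=\beta(\varepsilon_3+\varepsilon_4),
\]
and the displays agree. This argument covers all display times from $3$ on. The displays at times $1$ and $2$ do not depend on $z$.
\end{proof}

\subsection{Proof of Theorem \ref{reduction}}
\begin{proof}
Choose $c$ with $n_0\le d^c$. Pick $t$ uniformly from $\{M+W+1,\dots,N-\Delta\}$, a set with at least $N/2$ elements. Let $\mathcal O_t$ be the event that $c_t\ge\chi+2$ and $c_s\le\chi-1$ for $0<|s-t|\le W$. The second condition has probability at least $1/2$, since each $c_s$ violates it with probability at most $1/(4W)$. The first has probability $W^{-1-o(1)}$. Hence $\Pro(\mathcal O_t)\ge W^{-2}$.

We generate the inputs as follows. Sample the clock conditionally on $\mathcal O_t$. Use the labeled examples as $b_s$ for $M<s<t$, and use the fresh example as $b_t$. Sample each corresponding $g_{s,i}$ from $\Nn(0,1)$ conditioned on the side of $\tau$ given by its bit. Then sample the input entries from the standard Gaussian law conditioned on these values of $g$ and $c$. The inputs now have the i.i.d.\ Gaussian law conditioned on $\mathcal O_t$.

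The surrogate outputs before time $t+\Delta$ involve only the labels $f(b_s)$ with $s<t$. Give these outputs to the predictor and take its normalized forecast of the display at time $t+\Delta$. Return the label whose value in \eqref{display} is nearer to the forecast. By Lemmas \ref{realize} and \ref{simulate}, the answer is correct unless one of the following events occurs. Their probabilities are conditional on $\mathcal O_t$.
\begin{itemize}
\item $\Gc$ fails. This has probability at most $4W^2nNe^{-d^2/2}\le d^{-2}$.
\item $\Gamma_t\ne1$. This requires $|g_{t,i}-\tau|<2\delta$ for some $i$, which has probability at most $2d^{-2}$.
\item On the true outputs, the predictor errs by at least $c_\beta d^2W$ at time $t+\Delta$, where $c_\beta$ is one third of the gap in \eqref{display}. By \eqref{goal}, its unconditional mean squared error at this random time is at most $2$. Markov's inequality bounds the probability by $2W^2/(c_\beta d^2W)^2\le d^{-2}$.
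\end{itemize}
The sum is at most $1/d$.
\end{proof}

\section{Convergence Results for SGD}
Write $e_t=h_t-\hat h_t$, $\tilde e_t=h_t-\tilde h_t$ and $G_t=\Theta-\Theta_t$. Note that $e_{t+1}$ is $\Fc_t$-measurable and $\|x_t\|^2\le D$.

\begin{proof}[Proof of Lemma \ref{energy}]
A nondecreasing $1$-Lipschitz function satisfies $(\phi(x)-\phi(x'))^2\le(\phi(x)-\phi(x'))(x-x')$. The pre-activations of $h_{t+1}$ and $\hat h_{t+1}$ differ by $A\tilde e_t+G_tx_t$, so $\|e_{t+1}\|^2\le\langle e_{t+1},A\tilde e_t+G_tx_t\rangle$. Using $2\langle e_{t+1},A\tilde e_t\rangle\le\|e_{t+1}\|^2+\rho^2\|\tilde e_t\|^2$, we obtain
\begin{align}
2\langle e_{t+1},G_tx_t\rangle\ge\|e_{t+1}\|^2-\rho^2\|\tilde e_t\|^2.\label{passive}
\end{align}
Since $C_{t+1}^TC_{t+1}$ is an orthogonal projection, Assumption \ref{sensors} gives
\begin{align}
\E[r_{t+1}\mid\Fc_t]=qe_{t+1},\qquad\E[\|r_{t+1}\|^2\mid\Fc_t]\le q\|e_{t+1}\|^2+m\sigma^2.\label{resid}
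\end{align}
The projections in Algorithm \ref{algo} do not increase the distance to $\Theta$ or to $h_{t+1}$. Expanding the two updates and applying \eqref{passive} and \eqref{resid} yields
\begin{align}
\E\tf{G_{t+1}}^2&\le\E\tf{G_t}^2-\eta q\big(\E\|e_{t+1}\|^2-\rho^2\E\|\tilde e_t\|^2\big)+\eta^2D\big(q\E\|e_{t+1}\|^2+m\sigma^2\big),\nonumber\\
\E\|\tilde e_{t+1}\|^2&\le(1-2\kappa q+\kappa^2q)\E\|e_{t+1}\|^2+\kappa^2m\sigma^2\le(1-\kappa q)\E\|e_{t+1}\|^2+\kappa^2m\sigma^2.\label{observer}
\end{align}
Divide the first inequality by $\eta q$ and add $\rho^2$ times the second. This gives $V_{t+1}\le V_t-(\gamma-\eta D)\E\|e_{t+1}\|^2+\nu$, and $\eta D\le\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pred thm}]
Sum Lemma \ref{energy} over $0\le t<N$, and use $V_N\ge0$ and $V_0\le\tf{\Theta}^2/(\eta q)+\rho^2H^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weight thm}]
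Since $\kappa\sigma=0$, we have $\nu=\eta Dn\sigma^2$, and \eqref{observer} gives $\E\|\tilde e_j\|^2\le\E\|e_j\|^2$ for $j\ge1$. Fix $t\ge1$, and put $s=t+L$ and $x_s^*=(h_s,u_s)$. Then
\[
\|\phi(\Theta_tx_s^*)-h_{s+1}\|\le\|e_{s+1}\|+\|\Theta_s(x_s-x_s^*)\|+\|(\Theta_s-\Theta_t)x_s^*\|\le\|e_{s+1}\|+2\|\tilde e_s\|+\eta D\sum_{j=t+1}^s\|r_j\|.
\]
Square this, and apply Assumption \ref{excite}, \eqref{resid} and $\eta D\le1/2$ to get
\[
\mu\E\tf{G_t}^2\le13L\sum_{j=t+1}^{t+L+1}\E\|e_j\|^2+2L^2\nu .
\]
Let $\Sigma=\sum_{j=t}^{t+L+1}\E\|e_j\|^2$ and $\Lambda=13L/(\mu\eta q)$. As $\phi$ is $1$-Lipschitz, $\mu\le D$, so $\mu\eta q\le1/2$ and $\Lambda\ge\rho^2$. The last display and Lemma \ref{energy} give the two bounds
\[
V_{t+L+1}\le V_t+(L+1)\nu\le\Lambda(\Sigma+L\nu),\qquad V_{t+L+1}\le V_{t-1}-\tfrac\gamma2\Sigma+(L+2)\nu .
\]
Eliminating $\Sigma$ yields $(1+\lambda)V_{t+L+1}\le V_{t-1}+4L\nu$, where $\lambda=\gamma/(2\Lambda)$. By iteration,
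\[
V_N\le(1+\lambda)^{-N/(L+2)}V_0+4L\nu/\lambda .
\]
Multiply by $\eta q$ and use $\eta qV_0\le\tf{\Theta}^2+2$.
\end{proof}

\begin{lemma}[Gaussian inputs]\label{gauss lem}
Suppose that $\phi(0)=0$, that all slopes of $\phi$ lie in $[\beta,1]$ with $\beta>0$, and that $\|A\|\le\rho<1$, $h_0=0$ and $BB^T\succeq s^2I_n$ with $s>0$. Let each $u_t$ be drawn, independently of the past, from $\Nn(0,I_p)$ conditioned on $\|u_t\|\le U$. There is $C_0=C_0(\beta,\rho,s,\|B\|)$ such that, for $U^2\ge C_0p$, Assumption \ref{excite} holds with $L=2$ and $\mu=\beta^2\min(1,\beta^2s^2)/2$. Moreover $\|h_t\|\le H:=\|B\|U/(1-\rho)$.
\end{lemma}
\begin{proof}
The bound on $h_t$ follows from $\|h_{t+1}\|\le\rho\|h_t\|+\|B\|U$. Condition on $\Fc_t$, which fixes $h_{t+1}$, and first let $u_{t+1},u_{t+2}$ be untruncated. Following \cite{oymak}, write $Bu_{t+1}$ in law as $sw+w'$, with $w\sim\Nn(0,I_n)$ independent of $w'$. Given $w'$, the coordinates of $h_{t+2}$ are independent and have variance at least $\beta^2s^2$. So $x^*=(h_{t+2},u_{t+2})$ has second moment matrix at least $\mu_0I$, where $\mu_0=\min(1,\beta^2s^2)$.

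For $U^2\ge4p$, the probability that one of the two inputs has norm above $U$ is at most $2e^{-U^2/8}$. By Cauchy--Schwarz, this event contributes $O(U^2e^{-U^2/16})$ to $\E\|x^*\|^2$, which is at most $\mu_0/2$ for large $C_0$. The truncated second moment is therefore at least $\mu_0I/2$. Conclude with $\|\phi(\Theta'x^*)-\phi(\Theta x^*)\|\ge\beta\|(\Theta'-\Theta)x^*\|$.
\end{proof}

\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{main thm}}
\begin{proof}
We may assume $\alpha\le1$. Suppose such a predictor exists, and take $n=\lceil d^{c/\alpha}\rceil$. Then $1-d^{-c}\le1-n^{-\alpha}$ and $N(n)=\poly(d)$. Theorem \ref{reduction} gives a polynomial-time algorithm that predicts every $f\in\Cc_d$ with error probability at most $1/d$.

A DNF term is satisfied exactly when $1-2(\text{number of violated literals})>0$. Hence, after adding dummy variables and repeating terms, a DNF with $d'$ variables and at most $d'$ terms belongs to $\Cc_d$ for any $d\ge5d'$. Take also $d\ge1/(\varepsilon\delta)$. Fixing the examples and the random coins of the algorithm defines an efficiently computable hypothesis. By Markov's inequality, its error exceeds $\varepsilon$ with probability at most $\delta$. This is an efficient PAC learner for every Bernoulli parameter $\pi\in[2^{-d},1-2^{-d}]$. For other $\pi$, all but $d2^{-d}$ of the mass is on one point, and learning is trivial. This contradicts Theorem \ref{dv thm}.
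\end{proof}

\subsection{Proof of Corollary \ref{lwr}}
\begin{proof}
Write $a$ in binary. Its bits $b$ are uniform, and $\langle a,s\rangle$ is congruent modulo $Q$ to a linear form $L(b)$ with integer coefficients in $[0,Q)$. The top bit is one exactly when $1-2(L(b)-v)^2>0$ for some integer $0\le v\le\ell Q\log_2Q$ with $v\bmod Q\ge Q/2$. This function lies in $\Cc_d$ for some $\ell\le d\le\poly(\ell)$. Take $n=\lceil\exp(\ell^{\delta/2})\rceil$, so that $d^c\le(\log n)^C$ for a constant $C$. By Theorem \ref{reduction}, a polynomial-time predictor would predict the top bit with error $1/d$ in time $\poly(n)\le\exp(\ell^\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{threshold}}
\begin{proof}
For (a), apply Theorem \ref{pred thm} with $\kappa=1$, $q=1/n$, $\rho^2=1+1/(2n)$, $D=n+1$ and $\eta=\gamma/(2D)$. Then $\gamma\ge1/(2n)$ and $\tf{\Theta}^2\le3n$, which gives the bound. We turn to (b).

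{\bf i) The generator.} Let $\lambda$ be a security parameter. By \cite{hill}, there is a polynomial-time map $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2+1}$ whose value on a uniform seed cannot be distinguished from uniform by polynomial-size circuits, except with negligible advantage. Split an output $Y$ into $\lambda$ blocks $Y[1],\dots,Y[\lambda]$ of length $\lambda$ and one \emph{output bit}. We use $\lambda$ modules. Module $j$ takes block $j$ from every module, forms the XOR of these blocks as its key, and applies $\mathsf G$.

{\bf ii) The network.} Implement the modules as layered circuits of equal depth and equal size $\poly(\lambda)$, using copy gates, gates $(x-y)_+$, and a wire that carries the constant $1$. These suffice for negation and conjunction. Connect the last layers back to the first. The matrix of all gate weights has norm at most some $\Lambda=\poly(\lambda)$.

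Let $K$ be an integer, $\theta=1+1/K$ and $\ell=K\lceil\log_2\Lambda\rceil$, so that $\theta^\ell\ge\Lambda$. Multiply all gate weights by $\theta^{-\ell}$, and follow each gate by a chain of $\ell$ neurons with weights $\theta$. The chain restores the Boolean value. Each module now has some number $w\le K\poly(\lambda)$ of neurons, arranged in $T$ layers. Feed its output bit into a delay line of $w$ further neurons with unit weights. Thus $n=2\lambda w$.

The scaled gate matrix has norm at most $1$, and every other edge is alone in its row and column. Hence $\|A\|\le1+1/K$. Taking $K$ to be a large enough power of $\lambda$ gives $K\ge n^{1-\alpha}$.

{\bf iii) The trajectory.} A new \emph{run} starts at every time $s$. It occupies layer $i$ of the modules at time $s+i$ and produces
\[
Y_j^s=\mathsf G\Big(\bigoplus_{i=1}^\lambda Y_i^{s-T}[j]\Big),\qquad j=1,\dots,\lambda .
\]
Position $i$ of the $j$th delay line holds the output bit of $Y_j^s$ at time $s+T+i$. Put $s_0=-2T-w$, choose $Y_j^s$ independently and uniformly for $s_0-T<s\le s_0$, and define the later runs by the recursion. This specifies a state $h_1\in[0,1]^n$. With $B=h_1$, $u_0=1$ and $u_t=0$ for $t\geq1$, the network follows this trajectory, and its states stay in $[0,1]^n$.

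{\bf iv) Exposure.} Call $(s,j)$ \emph{exposed} if the sensor reads some neuron of module $j$ while that neuron holds a value of run $s$. This concerns $w$ pairs of a neuron and a time, and different modules have disjoint sets of pairs. Any $\lambda$ distinct pairs are all read with probability at most $n^{-\lambda}$. So all the modules of a given run are exposed with probability at most $(w/n)^\lambda\le2^{-\lambda}$. Except with negligible probability, every run up to time $N$ has an unexposed module. The sensor positions are independent of the seeds, so we may fix positions with this property.

{\bf v) Hybrids.} In hybrid $r$, replace $Y_j^s$ by a fresh uniform string for every unexposed $(s,j)$ with $s\le r$, and compute everything else by the recursion. All readings remain defined, since they come from exposed modules or from delay lines. Hybrid $s_0$ is the real experiment.

Consider hybrid $r-1$, where $r>s_0$. Run $r-T$ has an unexposed module $i$ whose output is uniform. If $(r,j)$ is unexposed, then the block $Y_i^{r-T}[j]$ is never read, and it is used only in the key of $(r,j)$. The keys of the unexposed modules of run $r$ are therefore uniform and independent of one another and of all remaining randomness. They affect the readings and the output bits only through their images under $\mathsf G$. Replacing these images one at a time shows that the readings and output bits in hybrids $r-1$ and $r$ are computationally indistinguishable. There are polynomially many hybrids, so the same is true of hybrids $s_0$ and $N$.

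{\bf vi) The error.} Consider hybrid $N$ with random sensor positions, and a delay-line neuron at a time $t\le N$. Its bit is uniform and independent of the readings, unless the module run that produced it was exposed or the bit was read in the line. These exceptions have probability at most $2w/n=1/\lambda$. So any forecast of this neuron has mean squared error at least $(1-1/\lambda)/4$.

Clipping forecasts to $[0,1]$ does not increase their error. After clipping, the average squared error over the $n/2$ delay-line neurons is an efficiently computable $[0,1]$-valued function of the readings, the output bits and the predictor's coins. Its expectation in the real experiment is therefore at least $1/4-o(1)$. This gives $\E\|\hat h_t-h_t\|^2\ge(1/8-o(1))n\ge n/10$.
\end{proof}

\end{document}
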